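# A Short Proof of the Linear Rate of Convergence to Equilibrium of the One-dimensional Andersen Thermostat

Claude

*Autonomous unpublished manuscript*

**Abstract** Li (J. Stat. Phys. 129, 2007) proved that the continuous time Andersen dynamics of one particle on a circle, in a smooth potential, approaches the Gibbs distribution with a total variation error of at most

$$\text{const}\cdot\exp(-\text{const}\cdot\nu t),$$

uniformly in the starting point, when the collision frequency $\nu$ is small. We give a short proof of this theorem. It looks only at paths with exactly one collision in a unit time interval, and it needs one change of variables and no long time estimate of the Hamiltonian flow. For every $C^2$ potential and $0<\nu\le 1$, it gives the prefactor $2$ and an explicit constant in the exponent which depends only on the maximum of the force.

## 1 Introduction

The Andersen thermostat [1] is a standard way of sampling the canonical ensemble in molecular dynamics. The system follows Newton's equations, except that at random times, which arrive with frequency $\nu$, a particle collides with a heat bath and receives a fresh Maxwellian velocity. We are concerned with how the rate of convergence to equilibrium depends on $\nu$ when collisions are rare.

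Let $P_x^t$ be the law at time $t$ of the process started at $x$, and let $\pi$ be the Gibbs distribution. For $N$ particles on a torus with a smooth potential, E and Li [8] proved convergence in total variation, uniformly in $x$, with an exponent of order $\nu^{2N}t$ as $\nu\to0$. For one particle on a circle with a smooth potential $\Phi$, Li [11, Theorem 4.1] improved $\nu^2$ to $\nu$. He showed that there are $\nu_0>0$, $\kappa=\kappa(\Phi)>0$ and an absolute constant $c$ such that

$$\|P_x^t-\pi\|_{TV}\le c\exp(-\kappa\nu t)\qquad\text{for all } x,\quad t>0,\quad 0<\nu<\nu_0. \tag{1.1}$$

His argument shows that the spreading of the position between two collisions does not deteriorate as the flight becomes long. This requires an analysis of the period of the fast orbits, a linear-in-time bound on a derivative of the flow, and a separate estimate for short flights. Each term of the Duhamel series is then decomposed by induction, and the series is summed by means of an integral equation and Gronwall's inequality.

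We know of no other proof of (1.1), although the one-particle process has been much studied under the names of randomized Hamiltonian Monte Carlo and the linear relaxation Boltzmann equation. The Doeblin bounds on the torus of Cañizo, Cao, Evans and Yoldaş [5] (without a potential) and of Evans and Moyano [9] (with one) use two collisions, so over a fixed time interval they are of order $\nu^2$. The Wasserstein contraction on the torus of Bou-Rabee and Eberle [4] requires $\nu$ to be large enough. For suitable confining potentials, hypocoercive methods give rates that are linear in small $\nu$, in $L^2$ [7, 13] and in relative entropy [14]. These estimates concern laws with a density, whereas $P_x^t$ has an atom at every time.

The purpose of this article is to show that a single collision is enough. For one particle on a circle and any $C^2$ potential, we prove (1.1) with

$$\nu_0=1,\qquad c=2,\qquad \kappa=\frac{1}{4e}\,G\big(7+7\|\Phi'\|_\infty\big),$$

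where $G$ is the standard Gaussian density. A collision supplies two random numbers, its time and the new velocity, and the phase space has dimension two. The Jacobian of the map from these numbers to the final state is simply the jump in velocity, up to sign. This identity and the intermediate value theorem take the place of all the steps of [11] listed above.

The general tools are not new. Jump times are used as variables of integration for piecewise deterministic processes by Bakhtin and Hurth [2], by Benaïm, Le Borgne, Malrieu and Zitt [3], and by Löcherbach [12]. Our Jacobian is an analogue of the relative velocity factor in Boltzmann's collision cylinder. Counting the windings of a fast particle is an idea already present in [11]. The last step is Dobrushin's contraction argument [6], in which the minorizing measure may depend on the pair of starting points; Roberts and Rosenthal [15] study this condition under the name of pseudo-smallness. Our contribution is the one-collision estimate, Lemma 3.2, and the observation that it yields (1.1).

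In Sect. 2 we define the process and record the elementary facts we need. Section 3 contains the main theorem and its proof. We comment on the scope of the method in Sect. 4.

## 2 One-particle Andersen Dynamics on the Circle

Let $\mathbb D=\mathbb R/\mathbb Z$, $\Gamma=\mathbb D\times\mathbb R$ and $\Phi\in C^2(\mathbb D)$. Put $G(u)=(2\pi)^{-1/2}e^{-u^2/2}$. We write $|B|$ for the area of a Borel subset of $\Gamma$ or of $\mathbb R^2$. As in [11], $\|\mu\|_{TV}=\sup_A|\mu(A)|$, where $A$ ranges over the Borel sets.

Denote by $\mathcal H^t$, $t\in\mathbb R$, the flow on $\Gamma$ of the Hamiltonian vector field $F(q,v)=(v,-\Phi'(q))$. The map $(t,x)\mapsto\mathcal H^tx$ is $C^1$, and

$$\det D\mathcal H^t(x)=1,\qquad \partial_t\mathcal H^tx=D\mathcal H^t(x)F(x). \tag{2.1}$$

The first identity is Liouville's theorem. The second follows by differentiating $\mathcal H^{t+h}x=\mathcal H^t(\mathcal H^hx)$ at $h=0$.

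**Definition 2.1 (Andersen Process)** The collision times form a Poisson process of rate $\nu>0$. Between collisions the state follows the flow $\mathcal H^t$. At a collision the position is kept, and the velocity is replaced by an independent sample from $G(u)\,du$. We denote by $P_x^t$ the law at time $t$ of this Markov process started at $x\in\Gamma$, and by $P^tf(x)=\int f\,dP_x^t$ its semigroup.

The Gibbs distribution

$$\pi(dq\,dv)=Z^{-1}e^{-\Phi(q)}G(v)\,dq\,dv,\qquad Z=\int_{\mathbb D}e^{-\Phi(q)}\,dq,$$

is invariant. Indeed, the flow preserves $\pi$ because it preserves area and energy. A collision preserves $\pi$ because, under $\pi$, the velocity is independent of the position and has density $G$. Conditioning on the collision times gives the claim.

We shall also use the change of variables formula with multiplicities [10, Sect. 3.3]. If $\Psi$ is a $C^1$ map from an open subset of $\mathbb R^2$ to $\Gamma$, and $B\subset\Gamma$ is a Borel set such that $\det D\Psi\neq0$ on $\Psi^{-1}(B)$, then

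$$\int_{\Psi^{-1}(B)}|\det D\Psi|=\int_B\#\Psi^{-1}(z)\,dz. \tag{2.2}$$

This is the usual formula, summed over a countable partition of $\Psi^{-1}(B)$ into Borel pieces, each lying in an open set on which $\Psi$ is a diffeomorphism.

## 3 Proof of Convergence to Equilibrium: A One-collision Argument

Throughout this section, $K:=1+\|\Phi'\|_\infty$.

**Theorem 3.1 (Main Theorem)** *Let $\Phi\in C^2(\mathbb D)$. For all $\nu>0$, $x\in\Gamma$ and $t>0$, the process of Definition 2.1 satisfies*

$$\|P_x^t-\pi\|_{TV}\le 2e^{-\delta t},\qquad \delta:=\tfrac14\,G(7K)\,\nu e^{-\nu}.$$

*In particular, (1.1) holds with $\nu_0=1$, $c=2$ and $\kappa=G(7K)/(4e)$.*

Let us first describe the idea. To go from $x$ to $z$ in unit time with one collision, the particle must switch from the orbit leaving $x$ to the orbit arriving at $z$. It can do so whenever the two orbits are at the same place at the same time. If their velocities differ by a large amount $r$, one laps the other about $r$ times. Each meeting contributes to the density at $z$ with an inverse Jacobian of about $1/r$. The two factors cancel, however large the initial velocity may be.

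For $b\in\mathbb R$, let $S_b:=\mathbb D\times[b,b+1]$. This strip has area one.

**Lemma 3.2 (One-collision Spreading in Phase Space)** *Let $x=(q,v)\in\Gamma$, and suppose that $r:=|b-v|\ge3K$. Then for every Borel set $B\subset S_b$,*

$$P_x^1(B)\ge\tfrac14\,\nu e^{-\nu}\,G(|b|+K)\,|B|.$$

*Proof* Write $(q_s,v_s)=\mathcal H^sx$. If the only collision up to time $1$ occurs at time $s$ and produces the velocity $u$, then the state at time $1$ is

$$\Psi(s,u):=\mathcal H^{1-s}(q_s,u),\qquad (s,u)\in(0,1)\times\mathbb R.$$

There is exactly one collision with probability $\nu e^{-\nu}$, and its time is then uniform on $(0,1)$. Hence, with $E:=\Psi^{-1}(B)$,

$$P_x^1(B)\ge\nu e^{-\nu}\int_EG(u)\,ds\,du. \tag{3.1}$$

By (2.1) and the chain rule,

$$D\Psi(s,u)=D\mathcal H^{1-s}(q_s,u)\begin{pmatrix}v_s-u&0\\ \Phi'(q_s)&1\end{pmatrix},\qquad\text{so}\qquad \det D\Psi(s,u)=v_s-u. \tag{3.2}$$

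Now let $z\in S_b$, and let $(y_s,w_s)=\mathcal H^{s-1}z$ be the orbit arriving at $z$ at time $1$. Then $\Psi(s,u)=z$ if and only if $y_s=q_s$ in $\mathbb D$ and $u=w_s$. Since $|v_s-v|\le s\|\Phi'\|_\infty$ and $|w_s-b|\le1+(1-s)\|\Phi'\|_\infty$, we have

$$|v_s-v|+|w_s-b|\le K,\qquad 0\le s\le1. \tag{3.3}$$

A continuous lift of $y_s-q_s$ to $\mathbb R$ has derivative $w_s-v_s$, which stays within $K$ of $b-v$. Its values at $s=0$ and $s=1$ therefore differ by at least $r-K$. By the intermediate value theorem it takes at least $r-K-1$ distinct integer values on $(0,1)$, and each gives a preimage of $z$. Thus

$$\#\Psi^{-1}(z)\ge r-K-1\ge r-2K. \tag{3.4}$$

For $(s,u)\in E$, applying (3.3) to $z=\Psi(s,u)$, for which $w_s=u$, gives

$$|u|\le|b|+K,\qquad 0<r-K\le|v_s-u|\le r+K.$$

It now follows from (2.2), (3.2) and (3.4) that

$$(r+K)\,|E|\ \ge\ \int_E|v_s-u|\,ds\,du\ =\ \int_B\#\Psi^{-1}(z)\,dz\ \ge\ (r-2K)\,|B|.$$

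As $r\ge3K$, this gives $|E|\ge|B|/4$. Since $G(u)\ge G(|b|+K)$ on $E$, the lemma follows from (3.1). $\square$

*Proof of Theorem 3.1* Let $x=(q,v)$ and $x'=(q',v')$ be any two points of $\Gamma$. Each of $v,v'$ is at distance less than $3K$ from at most one of the three numbers $-6K,\ 0,\ 6K$. So one of these numbers, say $b$, is at distance at least $3K$ from both. By Lemma 3.2,

$$P_x^1\ge\delta m\qquad\text{and}\qquad P_{x'}^1\ge\delta m,$$

where $m$ is the uniform probability measure on $S_b$. The measures $P_x^1-\delta m$ and $P_{x'}^1-\delta m$ are nonnegative and have mass $1-\delta$. Hence for any bounded Borel function $f$, with $\operatorname{osc}f:=\sup f-\inf f$,

$$P^1f(x)-P^1f(x')=\int f\,d(P_x^1-\delta m)-\int f\,d(P_{x'}^1-\delta m)\le(1-\delta)\operatorname{osc}f.$$

Since $x$ and $x'$ were arbitrary, $\operatorname{osc}P^1f\le(1-\delta)\operatorname{osc}f$.

Let $A\subset\Gamma$ be a Borel set. By invariance, $\pi(A)=\int P^t\mathbf 1_A\,d\pi$ lies between the infimum and the supremum of $P^t\mathbf 1_A$. Applying the contraction $\lfloor t\rfloor$ times to $P^{t-\lfloor t\rfloor}\mathbf 1_A$, which takes values in $[0,1]$, we get

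$$|P_x^t(A)-\pi(A)|\le\operatorname{osc}P^t\mathbf 1_A\le(1-\delta)^{\lfloor t\rfloor}\le e^{\delta}e^{-\delta t}\le2e^{-\delta t},$$

because $\delta\le1/4$. Finally, $\delta\ge\nu\,G(7K)/(4e)$ when $\nu\le1$, which gives (1.1). $\square$

The next two remarks are not needed for the proof.

**Remark 3.3** The order $\nu$ is optimal. With probability $e^{-\nu t}$ there is no collision before time $t$, so $P_x^t$ has an atom of at least this mass. Since $\pi$ has no atoms, $\|P_x^t-\pi\|_{TV}\ge e^{-\nu t}$. Compare [11, Remark 4.9].

**Remark 3.4** It is essential that $m$ be allowed to depend on the pair $(x,x')$. Even for $\Phi=0$, a nonnegative measure $\mu$ with $\mu\le P_x^1$ for all $x$ has mass at most $\nu^2$.

To see this, let $U\subset\Gamma$ be the open square of side $\frac12$ centered at $(y,w)$, and start from $x=(y+\frac12-w,\,w)$. A path with at most one collision and final velocity in $(w-\frac14,w+\frac14)$ ends within $\frac14$ of $y+\frac12$, hence outside $U$. Two or more collisions occur with probability at most $\nu^2/2$, and the final velocity then has density $G$. Therefore

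$$\mu(U)\le\frac{\nu^2}{2}\int_{w-1/4}^{w+1/4}G(u)\,du.$$

Integrating over $(y,w)\in\Gamma$ gives $\mu(\Gamma)/4\le\nu^2/4$. So the classical Doeblin condition at unit time cannot produce the linear rate, while its pairwise version does.

## 4 Concluding Remarks

The quantitative part of the proof uses two properties of the Hamiltonian motion: it preserves area, and its acceleration is bounded. The matrix $D\mathcal H^t$ enters only through its determinant, which is why the constants do not involve $\Phi''$. We have not tried to optimize them, and the factor $e^{-\nu}$ makes the bound weak for large $\nu$.

The argument is specific to the setting of (1.1), namely one degree of freedom and continuous time. With more degrees of freedom, one collision supplies fewer random parameters than the dimension of the phase space. In discrete time the collision time is no longer a continuous variable. We therefore make no claim about the separate discrete time and higher dimensional free-streaming results in [11, Sects. 5 and 6].

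## References

1. Andersen, H.C.: Molecular dynamics simulations at constant pressure and/or temperature. J. Chem. Phys. 72, 2384–2393 (1980)
2. Bakhtin, Y., Hurth, T.: Invariant densities for dynamical systems with random switching. Nonlinearity 25, 2937–2952 (2012)
3. Benaïm, M., Le Borgne, S., Malrieu, F., Zitt, P.-A.: Qualitative properties of certain piecewise deterministic Markov processes. Ann. Inst. Henri Poincaré Probab. Stat. 51 (2015). arXiv:1204.4143
4. Bou-Rabee, N., Eberle, A.: Couplings for Andersen dynamics. Ann. Inst. Henri Poincaré Probab. Stat. 58 (2022). arXiv:2009.14239
5. Cañizo, J.A., Cao, C., Evans, J., Yoldaş, H.: Hypocoercivity of linear kinetic equations via Harris's theorem. Kinet. Relat. Models 13 (2020). arXiv:1902.10588
6. Dobrushin, R.L.: Central limit theorem for nonstationary Markov chains. I. Theory Probab. Appl. 1, 65–80 (1956)
7. Dolbeault, J., Mouhot, C., Schmeiser, C.: Hypocoercivity for linear kinetic equations conserving mass. Trans. Am. Math. Soc. 367 (2015). arXiv:1005.1495
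8. E, W., Li, D.: The Andersen thermostat in molecular dynamics. Commun. Pure Appl. Math. 61, 96–136 (2008)
9. Evans, J., Moyano, I.: Quantitative rates of convergence to equilibrium for the degenerate linear Boltzmann equation on the torus. arXiv:1907.12836
10. Evans, L.C., Gariepy, R.F.: Measure Theory and Fine Properties of Functions. CRC Press, Boca Raton (1992)
11. Li, D.: On the rate of convergence to equilibrium of the Andersen thermostat in molecular dynamics. J. Stat. Phys. 129, 265–287 (2007)
12. Löcherbach, E.: Absolute continuity of the invariant measure in piecewise deterministic Markov processes having degenerate jumps. Stoch. Process. Appl. 128 (2018). arXiv:1601.07123
13. Lu, J., Wang, L.: On explicit $L^2$-convergence rate estimate for piecewise deterministic Markov processes in MCMC algorithms. Ann. Appl. Probab. 32 (2022). arXiv:2007.14927
14. Monmarché, P., Wang, L.: On the entropic convergence for piecewise deterministic samplers: speedup and obstruction. arXiv:2606.26086 (2026)
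15. Roberts, G.O., Rosenthal, J.S.: Small and pseudo-small sets for Markov chains. Stoch. Models 17, 121–145 (2001)
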